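# Learning Density Levels beyond the VC-Dimension – An Exact Criterion for Learning Without a Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David and Lindenbaum asked when the high-density area of an unknown distribution can be learned from unlabeled examples, where density is measured against a known distribution $\mu$. They proved that a finite VC-dimension of the level sets is sufficient. For a fixed $\mu$, this condition is not necessary.

We replace the VC-dimension by a parameter that we call the *ambiguity dimension*. Our main result is that it determines the sample complexity up to a polynomial. This holds for every $\mu$, every level and tolerance, and every class in which membership is decided by the levels below some finite height. Such classes include all classes of uniformly bounded densities and all classes that arise in un-supervised concept learning. For arbitrary classes, finiteness of the dimension is sufficient, and it is strictly weaker than finiteness of the VC-dimension.

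For un-supervised concept learning the criterion takes an explicit form. A class is learnable exactly when it has finite covers and no two of its limit points can imitate each other. In particular, finite covers alone do not suffice, no uniform law of large numbers is needed, and the level of the background noise has no effect on learnability.

**Keywords:** learning theory, density level sets, un-supervised learning, sample complexity, fixed-distribution learning.

## 1 Introduction

Consider a road authority that wants to locate the dangerous parts of its network. It knows how traffic is distributed, and its data is a list of accident sites. It seeks the region in which the density of accidents, relative to traffic, exceeds some threshold. The authority may have a good idea of the shapes such a region can take. It is unlikely to know how bad the worst spots inside the region are. The same situation arises when an object has to be found in a noisy image: the possible outlines are known, while the brightness inside the outline is arbitrary.

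Ben-David and Lindenbaum [BL95] formalized such tasks as *density-level learning*. Their main theorem states that a class of distributions is learnable if and only if its level sets have a finite VC-dimension. The necessity half goes through PAC learning under the single measure $\mu$, and it fails as stated. On a countably infinite domain, for example, the class of all distributions is learned by a histogram on a finite set that carries most of $\mu$. The journal version [BL97] keeps the sufficiency half and gives lower bounds in terms of covering numbers, which characterize supervised learning under a fixed distribution (Benedek and Itai [BI91]). This leaves a gap between the two conditions.

Statistical work on level sets provides consistency results and rates under uniform convergence, entropy, margin or smoothness assumptions [P95, Ts97, SHS05, RV09]. It does not give an exact condition for learnability. Le Cam and Schwartz [LS60] characterize the existence of consistent estimators in great generality. Their condition involves the laws of samples of all sizes and yields no sample bound, although for uniformly integrable classes it reduces to probabilities of single events. Recent results on scale-sensitive dimensions [AMMSW26], positive-only learning [BMMZ26] and adversarially added examples [LPS26] concern distribution-free models.

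The difficulty is that a distribution may place much of its mass on a set of negligible $\mu$-measure. If the class offers enough such sets, this mass can pass for a diffuse density that is not there. We show that every obstruction to learning combines only two effects: this one, and the agreement of two densities on a bounded number of test sets. The ambiguity dimension measures how far the two effects can be pushed together.

Section 2 describes the framework and the classes of finite height. Section 3 defines the dimension, states the main theorem, and proves its upper bound. Section 4 turns to un-supervised concept learning, where we close the gap between finite covers and finite VC-dimension by an explicit condition. Section 5 proves the lower bounds, completes the characterization, and records its limits.

## 2 Learning one density level

Fix a probability space $(\mathcal X,\mathcal B,\mu)$ with $\mathcal B$ countably generated. A class $\mathcal D$ consists of distributions $D\ll\mu$. We write $d$ for the density of $D$ and $D_r^+=\{d\ge r\}$ for its $r$-level. The total mass of a measure $u$ is $|u|$. The letters $C,C_1,C_2$ denote sufficiently large absolute constants.

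**Definition 1:** Fix a level $r>0$ and a tolerance $\rho>0$. Let
$$H(D)=\{d>r+\rho\},\qquad L(D)=\{d<r-\rho\}.$$

- The **error** of a set $h$ is $\mu(H(D)\setminus h)+\mu(L(D)\cap h)$. An error of at most $\epsilon$ is what [BL95] call being $(\epsilon,\rho)$-close to $D_r^+$.
- $\mathcal D$ is **$(r,\rho)$-learnable** if, for all $\epsilon,\delta>0$, some rule with a finite sample size has error at most $\epsilon$ with probability at least $1-\delta$ for every $D\in\mathcal D$.
- $\mathcal D$ is **density-level learnable** if this holds for all $r$ and $\rho$, with a sample size independent of $r$.

It is convenient to work with expected errors and fractional answers. A **student** is a measurable function $s:\mathcal X^n\times\mathcal X\to[0,1]$, where $s(\bar x,y)$ is the weight with which $y$ is included on seeing the sample $\bar x$. Let
$$R_n=\inf_s\sup_{D\in\mathcal D}\ \mathbb E_{\bar x\sim D^n}\Big[\int_{H(D)}(1-s(\bar x,y))\,d\mu(y)+\int_{L(D)}s(\bar x,y)\,d\mu(y)\Big].$$
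The **sample complexity** $n(\epsilon)$ is the least $n\ge1$ with $R_n\le\epsilon$, or $\infty$ if there is none.

**Observation 1:** $\mathcal D$ is $(r,\rho)$-learnable iff $n(\epsilon)<\infty$ for all $\epsilon>0$. It is density-level learnable iff it is $(r,\rho)$-learnable for all $r,\rho$.

**Proof:** A rule as in Definition 1 has expected error at most $\epsilon+\delta$. Conversely, run a student of expected error at most $\epsilon$ on $O(\ln(2/\delta))$ independent samples. With probability at least $1-\delta$, three quarters of the runs have error at most $8\epsilon$. In that case the set where the average answer is at least $1/2$ has error at most $32\epsilon$.

For the second statement, output $\emptyset$ when $r>1/\epsilon$. Otherwise round $r$ to the nearest positive multiple of $\rho/2$ and use the tolerance $\rho/2$. Only finitely many levels arise. □

**Definition 2:** Let $M>0$. The **body** of $D$ is the measure $\underline D$ with density $\min(d,M)$. The **cap** of $D$ is the set $D_M^+$. A class $\mathcal D$ has **height $M$** if it contains every distribution $D^*\ll\mu$ whose body equals the body of one of its members.

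In other words, membership depends only on the levels up to $M$. The mass $1-|\underline D|$ may be spread over the cap in any absolutely continuous way.

A class of height $M$ also has every larger height, so we always take $M>r+\rho$. The body then determines $H(D)$ and $L(D)$. We write $\bar M=\max(M,2)$.

### 2.1 Finite height vs. more common assumptions

Finite height places no restriction on the richness of the level sets. Every class of densities bounded by $M$ has height $M$, since its bodies have mass one.

Unlike boundedness, finite height also covers prior knowledge that ignores the high levels altogether. For any class of sets $\mathcal C$, the class of all $D$ with $D_r^+\in\mathcal C$ has finite height. So does any class defined by a joint constraint on finitely many levels. Being able to disregard irrelevant levels is the reason given in [BL95] for studying $(r,\rho)$-learnability.

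## 3 Characterizing learnability by ambiguity

In PAC learning, a shattered set witnesses that a sample leaves the target undetermined. Our witness is a single distribution that can be explained in two conflicting ways. Each explanation attributes part of the distribution to a body and the remainder to a cap.

**Definition 3:** A **template** is a triple $(p,u,u')$, where $p\ll\mu$ is a probability measure and $u,u'\le p$ are nonnegative measures. Its **residuals** are
$$q=\frac{p-u}{|p-u|},\qquad q'=\frac{p-u'}{|p-u'|}.$$
If $u=p$ then $q$ is *absent*, and similarly for $q'$. A sample from an absent residual is empty.

**Definition 4:** Fix $r,\rho,M$, a template, and an integer $k\ge1$.

- The **conflict** of a pair $(D,D')$ is $\kappa(D,D')=\mu(H(D)\cap L(D'))$.
- The pair **matches** the template on a family of measurable sets $\mathcal A$ if, for all $A\in\mathcal A$,
$$|\underline D(A)-u(A)|\le 1/k\quad\text{and}\quad|\underline D'(A)-u'(A)|\le 1/k .$$
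- Draw $k^2$ points from $q$ and $k^2$ points from $q'$, all independently. A finite list of pairs **covers** the draw if, for some pair $(D,D')$ on the list, the cap of $D$ contains the former points and the cap of $D'$ contains the latter.

For $0<\tau<1$, the class $\mathcal D$ is **$(k,\tau)$-ambiguous** if some template has the following property. For every family $\mathcal A$ of at most $2^k$ sets, there is a finite list of pairs from $\mathcal D$, all matching on $\mathcal A$ and of conflict at least $\tau$, that covers with probability at least $\tau$.

The **ambiguity dimension** $\mathrm{amb}_\tau(\mathcal D)$ is the supremum of such $k$, or $0$ if there is none.

The definition refers neither to students nor to the law of a sample from $D$. It combines two known kinds of witness. Matching a reference measure on test sets underlies Feldman's statistical dimension [F17]. Covering random tuples underlies Talagrand's witness of irregularity [Ta87].

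**Theorem 1:** Let $M>r+\rho$ and $0<\epsilon<1/5$.

1. For every class $\mathcal D$,
$$n(\epsilon)\ \le\ C\,\big(1+\mathrm{amb}_{\epsilon^2/6}(\mathcal D)\big)^8\,\frac{\ln\bar M}{\epsilon^5}.$$
2. If $\mathcal D$ has height $M$, then
$$n(\epsilon)\ \ge\ \frac{\epsilon\cdot\mathrm{amb}_{5\epsilon}(\mathcal D)}{C\ln(\bar M/\epsilon)}.$$

In particular, a class of height $M$ is $(r,\rho)$-learnable iff $\mathrm{amb}_\tau(\mathcal D)<\infty$ for every $\tau$.

We prove part 1 here and part 2 in Section 5. We need a form of the *pinning lemma* of Montanari [M08] and of Raghavendra and Tan [RT12]. It says that conditioning on some terms of an exchangeable sequence makes the next few terms nearly independent. We write KL for relative entropy.

**Lemma 1:** Let $z,Y_1,\dots,Y_N$ take finitely many values, with $Y=(Y_i)$ exchangeable given $z$. Suppose that, for some probability measures $\lambda_z$,
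$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid z)\,\|\,\lambda_z^N\big)\le\Lambda N .$$
Let $l,t$ be positive integers with $lt\le N/2$. Then there is $j\le l(t-1)$ with the following property. Put $\Xi=(z,Y_1,\dots,Y_j)$ and $\psi_\Xi=\mathrm{law}(Y_{j+1}\mid\Xi)$. The expected total variation distance between $\mathrm{law}(Y_{j+1},\dots,Y_{j+l}\mid\Xi)$ and $\psi_\Xi^l$ is at most $\sqrt{\Lambda l/t}$.

**Proof:** For $0\le i<N$ let $e_i=\mathbb E\,\mathrm{KL}(\mathrm{law}(Y_{i+1}\mid z,Y_1,\dots,Y_i)\,\|\,\lambda_z)$. By exchangeability and convexity, $0\le e_0\le e_1\le\cdots$. By the chain rule, $\sum_i e_i\le\Lambda N$. Hence $e_{lt}\le2\Lambda$, and some $j\in\{0,l,\dots,l(t-1)\}$ has $e_{j+l}-e_j\le2\Lambda/t$.

Given $\Xi$, every term of the block $Y_{j+1},\dots,Y_{j+l}$ has law $\psi_\Xi$. The expected relative entropy of the block with respect to $\psi_\Xi^l$ is therefore $\sum_{i<l}(e_{j+i}-e_j)\le2\Lambda l/t$. Apply the inequalities of Pinsker and Jensen. □

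**Proof of Theorem 1, part 1:** Suppose that $\mathcal D$ is not $(k,\tau)$-ambiguous. Set
$$\gamma=\frac1{5k},\quad \Lambda=2\ln(6\bar M),\quad l=2\Big\lceil C_1k^3\ln\frac2\tau\Big\rceil,\quad t=\Big\lceil\frac{\Lambda l}{\tau^2}\Big\rceil,\quad N=\lceil C_2k^2lt\rceil .$$
We show that $R_N\le\sqrt{6\tau}$. Since $N=O(k^8\tau^{-2}\ln^2(2/\tau)\ln\bar M)$, the result follows on taking $\tau=\epsilon^2/6$ and $k=1+\mathrm{amb}_\tau(\mathcal D)$.

The students form a convex weak\*-compact subset of $L^\infty(\mu^{N+1})$, and the expected error under each $D$ is affine and weak\*-continuous on it. By the minimax theorem, it suffices to bound the Bayes risk of an arbitrary finitely supported prior $\pi$ on $\mathcal D$.

*Step 1: two explanations of one sample.* Choose a finite partition of $\mathcal X$ such that, for every $D$ in the support of $\pi$, the cap is a union of cells and $\min(d,M)$ varies by at most $\gamma$ on each cell. Discard the null cells. We let the student see only the cells of the examples, which cannot lower the Bayes risk.

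Draw $D\sim\pi$ and then $N$ independent marked cells $(X_i,\sigma_i)$, with
$$\Pr[X_i=x,\sigma_i=0\mid D]=\underline D(x),\qquad \Pr[X_i=x,\sigma_i=1\mid D]=(D-\underline D)(x).$$
A cell marked $1$ lies in the cap of $D$. Given $X=(X_i)$, let $(D',\sigma')$ be a conditionally independent copy of $(D,\sigma)$. Then $(D',X,\sigma')$ has the same law as $(D,X,\sigma)$. The joint law of all these variables is invariant under permutations of the indices.

Let $h^+(y)=\Pr[y\in H(D)\mid X]$ and $h^-(y)=\Pr[y\in L(D)\mid X]$. The Bayes risk is
$$\mathbb E\int\min(h^+,h^-)\,d\mu\ \le\ \Big(\mathbb E\int h^+h^-\,d\mu\Big)^{1/2}=\big(\mathbb E\,\kappa(D,D')\big)^{1/2}.$$
So it is enough to prove that
$$\Pr[\kappa(D,D')\ge\tau]\le5\tau. \tag{1}$$

*Step 2: merging the doubly marked examples.* Examples with $\sigma_i=\sigma_i'=1$ may carry an unbounded amount of information, so we replace all of them by one. Let $z$ be the cell of a uniformly chosen such example, or $z=\bot$ if there is none. When $z\neq\bot$, it lies in both caps. Put
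$$Y_i=\begin{cases}(z,1,1)&\text{if }\sigma_i=\sigma'_i=1,\\ (X_i,\sigma_i,\sigma_i')&\text{otherwise.}\end{cases}$$
The sequence $Y$ is exchangeable given $z$. Let $\lambda_z$ give mass $1/4$ to $(z,1,1)$, and mass $\mu(x)/4$ to each of $(x,0,0)$, $(x,0,1)$ and $(x,1,0)$. We verify the hypothesis of Lemma 1.

For a vector $V$ of cells and a variable $T$ that determines its index set, write
$$\mathrm{div}(V\mid T)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V\mid T)\,\|\,\mu\otimes\cdots\otimes\mu\big).$$
This quantity obeys the chain rule and does not decrease when $V$ or $T$ is enlarged. Adding $N$ bits to $T$ raises it by at most $N\ln2$.

Given $D$, $\sigma$ and $X_{\{\sigma=1\}}$, the cells $X_{\{\sigma=0\}}$ are independent with law $\underline D/|\underline D|$. Hence
$$\mathrm{div}\big(X_{\{\sigma=0\}}\mid\sigma,\sigma',X_{\{\sigma=1\}}\big)\le N\ln2+N\,\mathbb E\Big[|\underline D|\ln\frac{\bar M}{|\underline D|}\Big]\le N\ln(3\bar M). \tag{2}$$
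The same bound holds with $\sigma$ and $\sigma'$ exchanged.

Let $T=(\sigma,\sigma',X_{\{\sigma=\sigma'=1\}})$. Given $T$, the cell $z$ is independent of the remaining cells. By convexity and the chain rule,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid z)\,\|\,\lambda_z^N\big)\le N\ln4+\mathrm{div}\big(X_{\{\sigma=1,\sigma'=0\}}\mid T\big)+\mathrm{div}\big(X_{\{\sigma=0\}}\mid\sigma,\sigma',X_{\{\sigma=1\}}\big).$$
The last term is bounded by (2). The middle term is at most $\mathrm{div}(X_{\{\sigma'=0\}}\mid\sigma,\sigma',X_{\{\sigma'=1\}})$, which is bounded by the exchanged form of (2). The total is at most $\Lambda N$.

*Step 3: the template.* Take $j$, $\Xi$ and $\psi_\Xi$ from Lemma 1. On a larger probability space there is a sequence $\tilde Y$ whose law given $\Xi$ is $\psi_\Xi^l$, and which equals the block $(Y_{j+1},\dots,Y_{j+l})$ except with probability at most $\tau$.

For each value $\xi$ of $\Xi$, define
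$$p=\sum_x\psi_\xi(x,\cdot,\cdot)\,\mu(\cdot\mid x),\qquad u_0=\sum_x\psi_\xi(x,0,\cdot)\,\mu(\cdot\mid x),$$
where a dot inside $\psi_\xi$ denotes summation over that mark. Let $u=u_0$ if $|p-u_0|\ge\gamma$, and $u=p$ otherwise. Define $u'$ in the same way from the second mark.

Since $\mathcal D$ is not $(k,\tau)$-ambiguous, this template is refuted by some family $\mathcal A_\xi$ of at most $2^k$ sets. Let $\mathcal L_\xi$ list all pairs from the support of $\pi$ that match on $\mathcal A_\xi$ and have conflict at least $\tau$. Then
$$\mathcal L_\xi\text{ covers with probability less than }\tau. \tag{3}$$

*Step 4: the pair $(D,D')$ matches.* For a set $A$, let $f_A(x,\sigma,\sigma')=\mu(A\mid x)\mathbf 1[\sigma=0]$. Note that $f_A(Y_i)$ is a function of $(X_i,\sigma_i)$. For $A\in\mathcal A_\Xi$, consider the six numbers
$$\underline D(A),\quad \sum_x\underline D(x)\mu(A\mid x),\quad \frac1{N-j}\sum_{i>j}f_A(Y_i),\quad \frac1l\sum_{i=j+1}^{j+l}f_A(Y_i),\quad u_0(A),\quad u(A).$$
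We show that, with high probability, consecutive numbers differ by at most $\gamma$ for all $A\in\mathcal A_\Xi$. The first and the last differences are at most $\gamma$ by construction.

For the second difference, we must account for the dependence of $\mathcal A_\Xi$ on the sample. Fix a value of $(\sigma'_1,\dots,\sigma'_j)$ and the index $i_0$ that supplies $z$, if there is one. There are at most $(N+1)2^j$ choices. For each choice, the resulting candidate for $\Xi$ is a function of the pairs $(X_i,\sigma_i)$ with $i\le j$ or $i=i_0$. (Assign the empty family to impossible candidates.) Given these pairs and $D$, the other pairs are independent, and $f_A$ has the second number as its mean. By Hoeffding's inequality and a union bound, the failure probability is at most
$$2(N+1)2^{j+k}e^{-\gamma^2N/4}\le\tau/2 .$$

For the third difference, condition on $\Xi$ and on the multiset $\{Y_i:i>j\}$. The block is then a sample without replacement, to which Hoeffding's inequality also applies [H63]. For the fourth difference, replace the block by $\tilde Y$, whose terms are independent given $\Xi$ and give $f_A$ the mean $u_0(A)$. Together these two comparisons fail with probability at most $4\cdot2^ke^{-2l\gamma^2}\le\tau/2$.

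The same estimates hold for $D'$. Thus, outside an event of probability at most $2\tau$, the pair $(D,D')$ matches on $\mathcal A_\Xi$ whenever $\tilde Y$ equals the block.

*Step 5: the pair $(D,D')$ covers.* If $q$ is present, take the first $k^2$ terms with first mark $1$ in the first half of $\tilde Y$. If $q'$ is present, take the first $k^2$ terms with second mark $1$ in the second half. In case of a shortage, continue with fresh draws from $\psi_\Xi$. The relevant marks have probability at least $\gamma$, and $l\gamma/2\ge2k^2$. So a shortage has probability at most $2e^{-l\gamma/16}\le\tau$.

Pick a $\mu$-random point in each selected cell. Given $\Xi$, these points are exactly a draw as in Definition 4. If there is no shortage and $\tilde Y$ equals the block, they lie in the caps of $D$ and $D'$ respectively.

Outside events of total probability at most $4\tau$, therefore, $\kappa(D,D')\ge\tau$ implies that $\mathcal L_\Xi$ covers the draw. Together with (3), this proves (1). □

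The next claim shows that part 1 contains the sufficiency of a finite VC-dimension. Only the one level $r$ needs to be controlled.

**Claim 1:** If $\{D_r^+:D\in\mathcal D\}$ has VC-dimension at most $v$, where $v\ge1$, then
$$\mathrm{amb}_\tau(\mathcal D)\le C\Big(v\ln\frac{2\bar M}{\rho\tau}+\frac1{\rho\tau}\Big).$$

**Proof:** Let $k$ exceed this bound, and fix a template. The sets $B=D_r^+\setminus D'^+_r$ form a class of VC-dimension $O(v)$. Under any probability measure, such a class has an $\eta$-cover of size $(2/\eta)^{O(v)}$ [D78]. So some family $\mathcal A$ of at most $2^k$ sets approximates every $B$ within $\rho\tau/(4\bar M)$, simultaneously under $\mu$ and, if it is present, under $q'$.

Let $(D,D')$ match on $\mathcal A$ and have conflict at least $\tau$. Then $\underline D(B)-\underline D'(B)\ge2\rho\tau$. For the set $A$ that approximates $B$ we get
$$(p-u')(A)\ge u(A)-u'(A)\ge2\rho\tau-\rho\tau/4-2/k\ge3\rho\tau/2 .$$
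Hence $q'$ is present and $q'(B)\ge\rho\tau$. The cap of $D'$ is disjoint from $B$, so this pair can cover only if the points drawn from $q'$ all miss $B$.

By the $\epsilon$-net theorem [BEHW89], $O\big((\rho\tau)^{-1}(v\ln\frac2{\rho\tau}+\ln\frac2\tau)\big)$ random points hit all such sets with probability greater than $1-\tau$. Our $k^2$ is larger than this. □

**Remark:** The criterion has to involve pairs, because $(r,\rho)$-learnability is not preserved by unions. Let $S_1,S_2,\dots$ be independent subsets of $[0,1]$ of Lebesgue measure $1/4$. Let $d_j$ equal $3/2$ on $S_j$ and $5/6$ elsewhere, and let $d'_j=2-d_j$. Take $r=1$, $\rho=1/4$ and $M=2$.

The answer $\mathcal X$ has zero error for every $D_j$, and $\emptyset$ has zero error for every $D'_j$. However, $\kappa(D_j,D_j')=1/4$, while $D_j(A)$ and $D'_j(A)$ both tend to $\mu(A)$ for each $A$. The template $(\mu,\mu,\mu)$ shows that the union has infinite dimension, so it is not learnable. Consequently no condition that is preserved by finite unions can characterize $(r,\rho)$-learnability. This rules out finiteness of a VC-dimension, of a fat-shattering dimension, and of covering numbers.

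## 4 Concept Learning Without a Teacher

Let $\mathcal C$ be a class of sets of positive measure, and let $0<\alpha<\beta$. Following [BL95], a distribution is **sound** for $c\in\mathcal C$ if its density is at least $\beta$ on $c$ and less than $\alpha$ elsewhere. The class is **$(\alpha,\beta)$-learnable** if $c$ can be learned in the distance $\mu(h\,\Delta\,c)$, uniformly over all concepts and all sound distributions. It is **WAT-learnable** (learnable without a teacher) if this holds for all $0<\alpha<\beta$.

Only the concepts in $\mathcal C_\beta=\{c\in\mathcal C:\mu(c)\le1/\beta\}$ have sound distributions. These distributions form a class of height $\beta$. We take
$$r=\frac{\alpha+\beta}2,\qquad\rho=\frac{\beta-\alpha}4,\qquad M=\beta .$$
Then both $H(D)$ and the cap equal $c$, and $L(D)$ is the complement of $c$. So Theorem 1 determines the sample complexity of every such problem up to a polynomial.

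We now make the condition for learnability explicit. Closures and covers refer to the distance $\mu(a\,\Delta\,b)$, and sets at distance zero are identified. A class is **totally bounded** if it has a finite $\eta$-cover for every $\eta>0$.

**Definition 5:** Let $a,b$ belong to the closure of $\mathcal C_\beta$. We say that $a$ **imitates** $b$ if the following holds for every $m\ge1$ and $\eta>0$. There are countably many concepts of $\mathcal C_\beta$ within distance $\eta$ of $a$ such that $\mu^m$-almost every $m$-tuple of points of $b\setminus a$ is contained in one of them.

**Theorem 2:** $\mathcal C$ is $(\alpha,\beta)$-learnable iff both of the following hold.

1. $\mathcal C_\beta$ is totally bounded.
2. No two distinct sets $a,b$ in its closure, with $\mu(a\cup b)\le1/\beta$, imitate each other.

The conditions do not mention $\alpha$, and they are most demanding when $\beta\le1$. Hence *$\mathcal C$ is WAT-learnable iff it is totally bounded and no two distinct sets in its closure imitate each other.* We prove sufficiency now and necessity in Section 5.

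**Proof of sufficiency:** Fix $\tau$. By condition 1, the pairs $(a,b)$ in the closure with $\mu(a\setminus b)\ge\tau$ form a compact set. For each such pair we find $\eta>0$ such that the following holds.

> $(*)$ For every template there is a family $\mathcal A$, of size depending only on $(a,b)$, with this property. Any list of pairs that match on $\mathcal A$, and whose concepts are within $\eta$ of $a$ and $b$ respectively, covers with probability $o(1)$ as $k\to\infty$. The $o(1)$ term does not depend on the template or on the list.

Finitely many of these neighborhoods contain the concepts of all pairs of conflict at least $\tau$. For large $k$, the union of their families then refutes any template. So $\mathrm{amb}_\tau<\infty$, and Theorem 1 applies.

Suppose first that $\beta\mu(a\cup b)>1$. A pair that matches on $a$ and on $b\setminus a$ gives
$$1\ge u(a)+u'(b\setminus a)\ge\beta\mu(a\cup b)-2\beta\eta-2/k .$$
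This is impossible for small $\eta$ and large $k$, so the list is empty.

Otherwise, by condition 2, one of the two sets does not imitate the other. The two cases are symmetric, so assume that $a$ does not imitate $b$. Let $m$ and $\eta_0$ witness this. Among countable families of concepts within $\eta_0$ of $a$, choose one that contains the largest possible measure of tuples from $(b\setminus a)^m$. The set $E$ of remaining tuples has positive measure, and
$$\mu^m(E\cap c^m)=0\quad\text{for every }c\in\mathcal C_\beta\text{ within }\eta_0\text{ of }a. \tag{4}$$

Put $g=(\beta-\alpha)/2$. The set $E$ can be approximated by finite disjoint unions of boxes. Hence some box $B=B_1\times\cdots\times B_m\subseteq(b\setminus a)^m$ of positive measure satisfies
$$\mu^m(B\setminus E)\le\tfrac12\,\Big(\frac g{2\beta}\Big)^m\mu^m(B).$$
Given a template, let $A_0=\{du'/d\mu>2\beta\}$ and $\mathcal A=\{A_0,B_1,\dots,B_m\}$.

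Suppose the list is not empty. Matching on $A_0$ gives $u'(A_0)\le\beta\mu(A_0)+1/k\le u'(A_0)/2+1/k$, so $u'(A_0)\le2/k$. Let $w$ be the positive part of $u'-u$, restricted to the complement of $A_0$. Then $w\le2\beta\mu$ and $w\le p-u$. Matching on $B_i$ gives
$$w(B_i)\ge u'(B_i)-u(B_i)-2/k\ge(\beta-\alpha)\mu(B_i)-2\beta\eta-4/k\ge g\,\mu(B_i),$$
provided that $\eta\le\eta_0$ is small and $k$ is large. Hence $q$ is present, $q\ge w$, and
$$q^m(E)\ge w^m(B)-w^m(B\setminus E)\ge\tfrac12\,g^m\mu^m(B)=:\zeta>0 .$$

Split the $k^2$ points drawn from $q$ into $m$-tuples. By (4), covering almost surely requires that none of these tuples lies in $E$. This has probability at most $(1-\zeta)^{\lfloor k^2/m\rfloor}$, which proves $(*)$. □

### 4.1 A comparison to covering numbers and uniform convergence

Let $\mu$ be uniform on $[0,1]$. For $j\ge2$, let $\mathcal T_j$ consist of all unions of $j$ of the $j^2$ equal subintervals.

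*Finite covers do not suffice.* The class $\bigcup_j\mathcal T_j$, essentially an example of Pestov [Pe10], is totally bounded and so is PAC learnable under $\mu$. Its closure contains $\emptyset$, and every finite set lies in concepts arbitrarily close to $\emptyset$. Thus $\emptyset$ and any concept of $\mathcal C_\beta$ imitate each other. The class is not $(\alpha,\beta)$-learnable for any $\alpha<\beta$.

*Uniform convergence is not needed.* Let $\mathcal C$ consist of the sets $[\frac1{2j},\frac12]\cup T$, where $j\ge2$ and $T$ is a member of $\mathcal T_j$ rescaled into $[\frac12,1]$. The VC-dimension is infinite. On every large sample from $\mu$, some concept of measure about $1/2$ contains almost all of the points.

Nevertheless $\mathcal C$ is WAT-learnable. It is totally bounded, and its closure adds only $[0,\frac12]$. Each concept is isolated, so it imitates only its own subsets, and no concept contains $[0,\frac12]$. Adding the single concept $[0,1]$ destroys WAT-learnability, since $[0,\frac12]$ and $[0,1]$ then imitate each other.

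## 5 Lower Bounds on the Sample Complexity

We first show that a student can be fooled by matching exponentially many test sets. Qualitative statements of this kind appear in [LS60] and, for property testing, in [BY19]. The proof is in Appendix A.

**Lemma 2:** Let $\omega$ and $G_0$ be probability measures on a countably generated space $\mathcal Y$. Let $K\ge1$ and $\gamma>0$, and let $F:\mathcal Y^n\times\mathcal X\to[0,1]$ be measurable. There is a family of at most $\lceil4K^{2n}/\gamma^2\rceil$ measurable subsets of $\mathcal Y$ with the following property. Every probability measure $G\le K\omega$ that agrees with $G_0$ within $\gamma$ on these sets satisfies
$$\int\Big|\int F(\cdot,y)\,dG^n-\int F(\cdot,y)\,dG_0^n\Big|\,d\mu(y)\le2n\gamma .$$

To simulate a residual, we plant a finite random set in the cap and sample from it. This device is familiar from the study of additive adversaries [BLMT22]. Here the planted set also selects the body and the target, so we must bound what they reveal about it.

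**Proof of Theorem 1, part 2:** Suppose that $\mathcal D$ is $(k,\tau)$-ambiguous, with template $(p,u,u')$, and that
$$k\ge C\,n\,\tau^{-1}\ln(\bar M/\tau). \tag{5}$$
We show that every student $s$ with $n$ examples has worst-case expected error $R\ge\tau/4$. The result follows on taking $\tau=5\epsilon$. Let
$$\phi(y)=\int s(\bar x,y)\,dp^n(\bar x).$$

*Step 1: the test sets.* Add a blank symbol, and let $\mathcal Y=\mathcal X\cup\{*\}$, $\omega=(\mu+\delta_*)/2$ and $K=2\bar M$. For a sub-probability measure $\nu$ on $\mathcal X$, put $\nu^\circ=\nu+(1-|\nu|)\delta_*$. Every body satisfies $\underline D^\circ\le K\omega$.

For $\bar v\in\mathcal Y^n$, let $F(\bar v,y)$ be the expectation of $s(\bar x,y)$, where $\bar x$ is obtained from $\bar v$ by filling each blank with an independent draw from $q$. If $q$ is absent, fill the blanks from $\mu$. In both cases
$$\int F(\cdot,y)\,d(u^\circ)^n=\phi(y).$$

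Apply Lemma 2 with $G_0=u^\circ$ and $\gamma=1/k$. Replace every set that contains $*$ by its complement. Do the same for $u'$ and $q'$. Let $\mathcal A$ consist of both families and of $\mathcal X$. By (5),
$$|\mathcal A|\le2\lceil4k^2K^{2n}\rceil+1\le2^k .$$
Let $(D_i,D_i')$ be the finite list that Definition 4 provides for $\mathcal A$.

*Step 2: a random target.* Let $m=k^2$. Draw $W\sim q^m$ and $W'\sim q'^m$, conditioned on the event that the list covers them. Let $I$ be the first index that does so. Assume for now that $q$ is present. Write $[x]$ for the cell of $x$ in the partition generated by the caps of the $D_i$, and set
$$D^*=\underline D_I+(1-|\underline D_I|)\,\frac1m\sum_{j=1}^m q\big(\cdot\mid[W_j]\big).$$
The added mass lies in the cap of $D_I$, so $D^*$ has the same body as $D_I$. Since $\mathcal D$ has height $M$, we have $D^*\in\mathcal D$. Also $H(D^*)=H(D_I)$.

A sample from $D^*$ can be generated as follows. Draw $V\sim(\underline D_I^\circ)^n$ and independent uniform indices $J_1,\dots,J_n\in\{1,\dots,m\}$. Draw $U_i\sim q(\cdot\mid[W_{J_i}])$. The $i$th example is $V_i$, unless $V_i=*$, in which case it is $U_i$.

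*Step 3: the planted points look fresh.* Draw $y\sim\mu$ independently. Let $\ell=\mathbf 1[y\in H(D_I)]$ and $T=(V,y,\ell)$.

The law of $(W,T)$ has density at most $2K^n/\tau$ with respect to the product of $q^m$, $\omega^n$, $\mu$ and a fair coin. Replacing the last three factors by the true law of $T$ can only decrease the relative entropy. Hence
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(W\mid T)\,\|\,q^m\big)\le n\ln(4\bar M/\tau).$$

Relative entropy with respect to a product measure is superadditive over disjoint sets of coordinates. So $n$ distinct random coordinates of $W$ carry, on average, at most a fraction $1/\lfloor m/n\rfloor\le2n/m$ of this amount. The indices $J_i$ are distinct except with probability at most $n^2/(2m)$, and resampling inside a cell preserves $q$. By Pinsker's inequality and (5), the total variation distance between $\mathrm{law}(U,T)$ and $q^n\otimes\mathrm{law}(T)$ is at most
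$$\frac{n^2}{2k^2}+\frac nk\sqrt{\ln(4\bar M/\tau)}\le\frac\tau8 .$$
Counting only the errors inside $H(D^*)$, we obtain
$$R\ge\mathbb E\big[\ell\,(1-F(V,y))\big]-\tau/8. \tag{6}$$

If $q$ is absent, take $D^*=D_I$. Matching on $\mathcal X$ gives $|\underline D_I|\ge1-1/k$. A blank then occurs with probability at most $n/k\le\tau/8$, so (6) still holds.

*Step 4: the bodies look like the template.* Every $\underline D_i$ agrees with $u$ within $1/k$ on $\mathcal A$. Given $I$, the variables $V$ and $y$ are independent. Since $2n/k\le\tau/8$, Lemma 2 and (6) give
$$R\ge\mathbb E\int_{H(D_I)}(1-\phi)\,d\mu-\frac\tau4 .$$
The same argument for the second members of the pairs, counting only the errors inside $L(D'_I)$, gives
$$R\ge\mathbb E\int_{L(D'_I)}\phi\,d\mu-\frac\tau4 .$$
Adding the two inequalities yields $2R\ge\mathbb E\,\kappa(D_I,D_I')-\tau/2\ge\tau/2$. □

**Proof of Theorem 2, necessity:** For $c\in\mathcal C_\beta$, the distribution $\mu(\cdot\mid c)$ is sound for $c$, and its body is $\beta\mu|_c$.

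Condition 1 is the covering condition of [BI91, BL97], and we recall why it is needed. If it fails, then for some $\epsilon>0$ there are infinitely many concepts at pairwise distances greater than $2\epsilon$. All but one of them have measure at least $\epsilon$. For a successful rule with $n$ examples, the samples that lead within $\epsilon$ of any one of these concepts have $\mu^n$-measure at least $\epsilon^n/2$. These sets of samples are disjoint, which is impossible.

Now let $a,b$ violate condition 2. We may assume that $\tau=\mu(a\setminus b)/2>0$. Since $\beta\mu(a\cup b)\le1$, the triple
$$p=\mu(\cdot\mid a\cup b),\qquad u=\beta\mu|_a,\qquad u'=\beta\mu|_b$$
is a template. Fix $k$. For small $\eta$, and for all concepts $c,c'$ within $\eta$ of $a,b$ respectively, the pair $(\mu(\cdot\mid c),\mu(\cdot\mid c'))$ matches on every set and has conflict at least $\tau$.

Draw $k^2$ points from $q$. Since $a$ imitates $b$, those that fall in $b\setminus a$ almost surely lie in such a concept $c$. Choose $c$ from a countable family, as a function of these points only. The other points are independent and uniform on $a$, so they all lie in $c$ with probability tending to one as $\eta\to0$. The same holds for $q'$.

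Passing to finite subfamilies, we obtain a list that covers with probability at least $1/2\ge\tau$. So $\mathrm{amb}_\tau=\infty$, and $\mathcal C$ is not $(\alpha,\beta)$-learnable by Theorem 1. □

We can now state the characterization that replaces the one in [BL95]. A class is **uniformly integrable** if $\sup_{D\in\mathcal D}(1-|\underline D|)\to0$ as $M\to\infty$.

**Theorem 3:** Let $\mathcal D$ have finite height or be uniformly integrable. Then $\mathcal D$ is $(r,\rho)$-learnable iff, for every $\tau$, there is $M>r+\rho$ for which $\mathrm{amb}_\tau(\mathcal D)<\infty$. It is density-level learnable iff this holds for all $r$ and $\rho$. The "if" directions hold for every class.

**Proof:** By Theorem 1 and Observation 1, only the necessity for uniformly integrable classes remains. Choose $n$ with $R_n<\tau/8$. Then choose $M>r+\rho$ such that $1-|\underline D|\le\tau/(8n)$ throughout $\mathcal D$.

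Let $\mathcal D^M$ consist of all distributions that share their body with a member of $\mathcal D$. This class has height $M$ and the same ambiguity dimension as $\mathcal D$. Each of its members is within $\tau/(8n)$, in total variation, of a member of $\mathcal D$ with the same sets $H$ and $L$. So $R_n<\tau/4$ for $\mathcal D^M$. By the proof of part 2 of Theorem 1, $\mathrm{amb}_\tau$ is finite. □

For an arbitrary class $\mathcal D$, Theorem 1 applied to $\mathcal D^M$ shows that no weaker condition on the bodies at height $M$ can guarantee learnability.

The results have two limitations. First, the bounds of Theorem 1 agree only up to a polynomial and a change of accuracy. For VC classes the sample bound of [BL95] remains better than ours.

Second, a class that is neither of finite height nor uniformly integrable may be learnable through information hidden at arbitrarily high levels. For example, take $r=1/2$ and $\rho=1/4$, and let $\mathcal D$ consist of the uniform measure $\mu$ on $[0,1]$ and the distributions
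$$\tfrac34\,\mu(\cdot\mid[0,j^{-2}])+\tfrac14\,\mu(\cdot\mid T),\qquad j\ge2,\ T\in\mathcal T_j .$$
The template $(\mu,\underline\mu,0)$ gives $\mathrm{amb}_{1/2}=\infty$ for every $M$. Yet the class is learnable. The mass of $[0,(J+1)^{-2}]$ separates the members with $j>J$ from the finitely many others, and for the former the answer $\emptyset$ has error $O(1/J)$. For such classes our condition is only sufficient.

## References

[AMMSW26] S. Aiyer, Y. Mansour, S. Moran, H. Shao and T. Waknine, 2026, "Scale-Sensitive Shattering: Learnability and Evaluability at Optimal Scale", arXiv:2605.13684.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, 1989, "Learnability and the Vapnik-Chervonenkis Dimension", *JACM* **36**.

[BI91] G. Benedek and A. Itai, 1991, "Learnability with Respect to Fixed Distributions", *Theoretical Computer Science* **86**.

[BL95] S. Ben-David and M. Lindenbaum, "Learning Distributions by their Density Levels – A Paradigm for Learning Without a Teacher", manuscript. Conference version in *Proc. EuroCOLT 95*, LNCS 904.

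[BL97] S. Ben-David and M. Lindenbaum, 1997, journal version of [BL95], *JCSS* **55**, pp. 171-182.

[BLMT22] G. Blanc, J. Lange, A. Malik and L.-Y. Tan, 2022, "On the Power of Adaptivity in Statistical Adversaries", *Proc. COLT*.

[BMMZ26] S. Ben-David, F. Mansouri, A. Mehrotra and M. Zampetakis, 2026, "Surprises in Proper Positive-Only Learning", arXiv:2606.28309.

[BY19] E. Blais and Y. Yoshida, 2019, "A Characterization of Constant-Sample Testable Properties", *Random Structures & Algorithms* **55**.

[D78] R. M. Dudley, 1978, "Central Limit Theorems for Empirical Measures", *Ann. Probab.* **6**.

[F17] V. Feldman, 2017, "A General Characterization of the Statistical Query Complexity", *Proc. COLT*.

[H63] W. Hoeffding, 1963, "Probability Inequalities for Sums of Bounded Random Variables", *JASA* **58**.

[LPS26] K. G. Larsen, C. Pabbaraju and A. Shetty, 2026, "Learning with Monotone Adversarial Corruptions", arXiv:2601.02193.

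[LS60] L. Le Cam and L. Schwartz, 1960, "A Necessary and Sufficient Condition for the Existence of Consistent Estimates", *Ann. Math. Statist.* **31**.

[LT91] M. Ledoux and M. Talagrand, 1991, *Probability in Banach Spaces*, Springer.

[M08] A. Montanari, 2008, "Estimating Random Variables from Random Sparse Observations", *European Trans. Telecommunications* **19**.

[P95] W. Polonik, 1995, "Measuring Mass Concentrations and Estimating Density Contour Clusters – An Excess Mass Approach", *Ann. Statist.* **23**.

[Pe10] V. Pestov, 2010, "A Note on Sample Complexity of Learning Binary Output Neural Networks under Fixed Input Distributions", arXiv:1007.1282.

[RT12] P. Raghavendra and N. Tan, 2012, "Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies", *Proc. SODA*.

[RV09] P. Rigollet and R. Vert, 2009, "Optimal Rates for Plug-in Estimators of Density Level Sets", *Bernoulli* **15**.

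[SHS05] I. Steinwart, D. Hush and C. Scovel, 2005, "A Classification Framework for Anomaly Detection", *JMLR* **6**.

[Ta87] M. Talagrand, 1987, "The Glivenko-Cantelli Problem", *Ann. Probab.* **15**.

[Ts97] A. B. Tsybakov, 1997, "On Nonparametric Estimation of Density Level Sets", *Ann. Statist.* **25**.

## Appendix A: fooling a student with few test sets

**Proof of Lemma 2:** Define a random set $A\subseteq\mathcal Y$ as follows. Choose $i$ uniformly in $\{1,\dots,n\}$, $y\sim\mu$, and $\theta$ uniformly in $[0,1]$. Choose $v_1,\dots,v_{i-1}\sim\omega$ and $v_{i+1},\dots,v_n\sim G_0$, all independently. Let
$$A=\{v:F(v_1,\dots,v_{i-1},v,v_{i+1},\dots,v_n,y)>\theta\}.$$

Put $\Phi_G(A)=\max(|G(A)-G_0(A)|-\gamma,\,0)$. We use the telescoping identity
$$G^n-G_0^n=\sum_{i=1}^nG^{i-1}\otimes(G-G_0)\otimes G_0^{n-i},$$
together with $F=\int_0^1\mathbf 1[F>\theta]\,d\theta$ and $G^{i-1}\le K^{n-1}\omega^{i-1}$. They show that the integral in the lemma is at most
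$$n\gamma+nK^{n-1}\,\mathbb E_A\Phi_G(A). \tag{7}$$

Let $A_1,\dots,A_m$ be independent copies of $A$, where $m=\lceil4K^{2n}/\gamma^2\rceil$, and let $\zeta_1,\dots,\zeta_m$ be independent random signs. The suprema below run over probability measures $G\le K\omega$. They are measurable because $L^1(\omega)$ is separable.

Each $\Phi_G(A_j)$ is a 1-Lipschitz function of $G(A_j)$. By the contraction principle [LT91], applying 1-Lipschitz maps to the coordinates does not increase the expected supremum of a signed sum. Together with symmetrization, this gives
$$\mathbb E\sup_G\Big[\mathbb E_A\Phi_G(A)-\frac1m\sum_j\Phi_G(A_j)\Big]\le\frac2m\,\mathbb E\sup_G\sum_j\zeta_jG(A_j)\le\frac{2K}m\,\mathbb E\int\Big|\sum_j\zeta_j\mathbf 1_{A_j}\Big|\,d\omega\le\frac{2K}{\sqrt m}.$$

Fix $A_1,\dots,A_m$ for which the supremum on the left is at most $2K/\sqrt m$. If $G$ agrees with $G_0$ within $\gamma$ on these sets, then every $\Phi_G(A_j)$ vanishes. So $\mathbb E_A\Phi_G(A)\le2K/\sqrt m\le\gamma K^{1-n}$, and (7) is at most $2n\gamma$. □
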